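\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{^\intercal}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\sM}{\hat\sigma_{\mathrm{M}}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rII}{\mathrm{II}}

\title{A Short Proof of the Oracle Property of\\
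Adaptive Elastic Net S-Estimators for Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive PENSE estimates a sparse linear model by minimizing a squared robust
scale of the residuals plus an adaptive elastic net penalty. Kepplinger (2021)
showed that it has the oracle property whatever the tails of the error
distribution. That proof uses empirical process theory and a chain of earlier
results on S- and MM-estimators. We give a short, self-contained proof from the
ordinary strong law of large numbers and the central limit theorem. The M-scale
is never differentiated. After a compactness argument for consistency, a single
linear equation in the coefficients and the scale gives the root-$n$ rate,
variable selection consistency and the Normal limit. The proof covers the whole
theorem and needs less from the $\rho$ function and the penalization level. In
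particular, it applies to the usual exponent $\zeta=1$ in the adaptive weights,
which the original rate conditions exclude.
\end{abstract}

\section{Introduction}

Consider $n$ independent observations $(y_i,\bx_i)$ from the linear regression
model
\begin{equation}\label{eq:model}
y=\bx\tr\bb^0+u ,
\end{equation}
where the error $u$ is independent of the random predictor vector
$\bx\in\mathbb{R}^p$ and $p$ is fixed. An estimator has the oracle property if
it finds the zero entries of $\bb^0$ with probability tending to one and
estimates the other entries as precisely as if the zeros were known. We are
interested in this property when $u$ may have no moments.

The S-estimator of \citet{RY84} minimizes a robust M-scale of the residuals and
needs no separate estimate of the error scale. \citet{SY17} prove root-$n$
consistency of its Ridge-penalized version, and \citet{CF19} add an elastic net
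penalty to obtain PENSE. \citet{K21} combines the S-loss with adaptive weights
\citep{Z06,ZZ09} and calls the result adaptive PENSE. The main theorem of that
paper, its Theorem~2, is the oracle property of this estimator.

The proof in \citet{K21} treats the M-scale as an implicit function of the
coefficients. Its gradient is a ratio of two averages, each evaluated at a
random scale. Three lemmas control this ratio by means of
Vapnik--Chervonenkis classes, the Arzel\`a--Ascoli theorem and convergence
results of \citet{Y87} and \citet{YZ86}. The rate, the selection property and
the limit law then each require their own expansion. Strong consistency and two
bounds needed for the rate are referred to \citet{SY17}, and the central limit
theorem at an estimated scale to \citet{Y85}. \citet{MK23} follow the same line
of reasoning for the adaptive $\tau$-Lasso. We are not aware of a shorter proof
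for adaptive PENSE.

For unpenalized S-estimators there is an older approach, which is the closest
precedent for ours. \citet{RY84} regard coefficients and scale as the joint
solution of estimating equations of the kind studied by \citet{MY81}.
\citet{L89} and \citet{LGR22} derive such equations from a constrained
minimization problem in multivariate models. Those results do not cover
penalties, and adaptive penalties are random, non-smooth and possibly infinite.

Our main contribution is to show that the joint approach absorbs such penalties
at almost no cost, and gives a complete proof that imports no result on robust
estimators. The penalty enters the estimating equations through one identity for
the non-zero coordinates of the estimate. The large weights contribute terms of
known sign, which can be dropped when bounding the estimation error. Both stages
of adaptive PENSE are therefore handled by the same expansion around a
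non-random point. As a second contribution, the argument weakens two hypotheses
of the theorem.

The individual devices are classical. The compactness argument is in the spirit
of \citet{W49}, and we run it in coordinates divided by the scale, as
\citet{O78} does for the Tobit likelihood. Multiplying a first-order condition
by the estimation error is a standard step in the analysis of the LASSO. The
exclusion of irrelevant predictors through a first-order condition follows
\citet{Z06}.

Section~\ref{sec:method} defines the estimators, and Section~\ref{sec:theory}
states the theorem and compares it with the original. All proofs are in
Appendix~\ref{sec:proofs}.

\subsection{Notation}

We order the predictors so that the $s$ relevant ones come first. The subscripts
$\rI$ and $\rII$ select the first $s$ and the last $p-s$ coordinates, so
$\bb^0_\rII=\zero$. We write $\bSig=\E[\bx\bx\tr]$ and
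$\bSig_\rI=\E[\bx_\rI\bx_\rI\tr]$. The symbol $P_n$ denotes an average over the
sample, $x_j$ is the $j$-th predictor, and $(k,\bv)$ is the column vector
obtained by stacking $k$ and $\bv$. A tilde marks PENSE, a circumflex marks
adaptive PENSE, and a bar marks a general penalized S-estimator.

\section{Adaptive PENSE}\label{sec:method}

Fix $\delta\in(0,1/2]$ and a function $\rho$ with derivative $\psi=\rho'$ such
that
\begin{enumerate}[label={[A\arabic*]},series=ass]
\item\label{A1} $\rho$ is even, twice continuously differentiable and
non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\rho=1$ on $[c,\infty)$
for some $c>0$.
\end{enumerate}
For $\sigma>0$ let $r=r(\bb,\sigma)=(y-\bx\tr\bb)/\sigma$ be the standardized
residual, and put $M_n(\bb,\sigma)=P_n\rho(r)$. The M-scale of the residuals is
\[
\sM(\bb)=\inf\{\sigma>0\colon M_n(\bb,\sigma)\le\delta\}.
\]
As a function of $\sigma$, $M_n$ is continuous, non-increasing and tends to $0$
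at infinity. Hence $\sM(\bb)$ is finite and, for $\sigma>0$,
\begin{equation}\label{eq:scale}
M_n(\bb,\sigma)\le\delta\ \text{ if }\sigma\ge\sM(\bb),
\qquad
M_n(\bb,\sigma)\ge\delta\ \text{ if }\sigma\le\sM(\bb).
\end{equation}

A \emph{penalized S-estimator} $\bar\bb$ is any measurable choice of a global
minimizer of
\begin{equation}\label{eq:objective}
\sM^2(\bb)+\Phi_n(\bb),\qquad
\Phi_n(\bb)=\sum_{j=1}^p w_{nj}\,\phi_\alpha(\beta_j),\qquad
\phi_\alpha(t)=\frac{1-\alpha}{2}\,t^2+\alpha|t| .
\end{equation}
Here $\alpha\in[0,1]$ is fixed and the weights $w_{nj}\in[0,\infty]$ may depend
on the data. We use $\infty\cdot0=0$, so an infinite weight forces its
coefficient to be zero.

The PENSE estimator $\tilde\bb$ has weights $w_{nj}=\tilde\lambda_n$ and mixing
parameter $\tilde\alpha\in[0,1]$ in place of $\alpha$. The default is the Ridge
penalty, $\tilde\alpha=0$. The adaptive PENSE estimator $\hat\bb$ has weights
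\[
w_{nj}=\lambda_n|\tilde\beta_j|^{-\zeta},\qquad \lambda_n>0,\quad \zeta>0 .
\]
If the model has an intercept, we treat it as a constant coordinate of $\bx$
with weight $0$ in both stages, and place it in block $\rI$ whatever its value.

\section{Asymptotic theory}\label{sec:theory}

In addition to \ref{A1} we assume:
\begin{enumerate}[label={[A\arabic*]},resume=ass]
\item\label{A2} $\rho(t)>0$ for $t\ne0$.
\item\label{A3} $\Prob(\bx\tr\bv\ne0)>\delta$ for every $\bv\ne\zero$.
\item\label{A4} The error $u$ has an even density $f_0$ that is non-increasing
on $(0,\infty)$ and strictly decreasing on $(0,\varepsilon)$ for some
$\varepsilon>0$.
\item\label{A5} $\E\|\bx\|^2<\infty$ and $\bSig$ is non-singular.
\end{enumerate}
Apart from \ref{A2}, these are the assumptions of \citet{K21}. The second
assumption there is that $t\psi(t)$ increases strictly on some interval $(0,c')$
and decreases strictly on $(c',c)$. This makes $\psi$ positive on $(0,c')$ and so
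implies \ref{A2}.

Let $\sigma_0$ be the M-scale of the error distribution, defined by
$\E\rho(u/\sigma_0)=\delta$, and set
\[
e=u/\sigma_0,\qquad a=\E[\psi(e)^2],\qquad b=\E[\psi'(e)],\qquad
d=\E[e\psi(e)].
\]
Lemma~\ref{lem:pop} shows that $\sigma_0$ exists and is unique, and that
$b,d>0$.

\begin{theorem}\label{thm:oracle}
Assume model \eqref{eq:model} and \ref{A1}--\ref{A5}. Let
$\tilde\alpha\in[0,1]$, $\alpha\in(0,1]$ and $\zeta>0$, and suppose that
\[
\tilde\lambda_n=O(n^{-1/2}),\qquad \lambda_n=O(n^{-1/2}),\qquad
\lambda_n n^{(1+\zeta)/2}\to\infty .
\]
Then adaptive PENSE satisfies
\begin{enumerate}[label=(\roman*)]
\item\label{thm:sel} $\Prob(\hat\bb_\rII=\zero)\to1$;
\item\label{thm:norm} if also $\sqrt n\,\lambda_n\to0$, then
\[
\sqrt n\,(\hat\bb_\rI-\bb^0_\rI)\xrightarrow{\ d\ }
N_s\Big(\zero,\ \sigma_0^2\,\frac{a}{b^2}\,\bSig_\rI^{-1}\Big).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:oracle} contains Theorem~2 of \citet{K21}, which has the same
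conclusions under the stronger condition $\lambda_nn^{\zeta/2}\to\infty$.
Together with $\lambda_n=O(n^{-1/2})$, that condition can hold only if
$\zeta>1$. Ours is the condition of \citet{Z06} for the least-squares adaptive
LASSO, written for an averaged loss. It allows, for instance, $\zeta=1$ and
$\lambda_n=n^{-3/4}$.

The proof works with any penalized S-estimator whose weights on the relevant
predictors are small:
\begin{equation}\label{eq:weights}
w_{nj}=O(n^{-1/2})\quad\text{almost surely, for each }j\le s .
\end{equation}
The other weights are unrestricted. Proposition~\ref{prop:cons} shows that such
an estimator is strongly consistent. Proposition~\ref{prop:rate} shows that
\[
\frac{b}{\sigma_0}\,\bSig\,\sqrt n\,(\bar\bb-\bb^0)=\bW_n-\bS_n+o_p(1),
\]
with every term bounded in probability. Here $\bW_n$ is a normalized sum of
i.i.d.\ vectors, and on the selected coordinates $\bS_n$ is proportional to
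$\sqrt n$ times the derivative of the penalty. Selecting an irrelevant predictor
would make $\bS_n$ too large, which gives part~\ref{thm:sel}. The first $s$ rows
give part~\ref{thm:norm}.

\section{Conclusions}

Much of the work in the original proof comes from eliminating the scale and then
controlling it as a random function of the coefficients. Keeping the scale as
one more coordinate removes this work. No random denominator has to be bounded
uniformly, one expansion serves for all three conclusions, and the central limit
theorem is needed only at the true parameter. Like the original, our result
concerns global minimizers, fixed dimension and deterministic penalization
levels.

\appendix
\section{Proofs}\label{sec:proofs}

Assumptions \ref{A1}--\ref{A5} are in force throughout. For a penalized
S-estimator $\bar\bb$ we write $\bar\sigma=\sM(\bar\bb)$ and, if $\bar\sigma>0$,
\[
\bar r=r(\bar\bb,\bar\sigma),\qquad
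\bS_n=\sqrt n\,P_n[\psi(\bar r)\bx],\qquad
\kappa_n=\frac{P_n[\bar r\psi(\bar r)]}{2\bar\sigma}\ge0 .
\]
If $\bar\sigma=0$ we set $\bS_n=\zero$ and $\kappa_n=0$. The gradient of $r$ with
respect to $(\bb,\sigma)$ is $-(\bx,r)/\sigma$.

\subsection{Preliminary results}

The first two lemmas are known, and we prove them to keep the argument
self-contained. Lemma~\ref{lem:pop} underlies the Fisher consistency of
S-estimators \citep{YZ86}. Our proof writes $f_0$ as a mixture of uniform
densities, following \citet{Kh38}. Lemma~\ref{lem:lln} is a form of the strong
law in \citet{J69}; see also \citet{H96}.

\begin{lemma}\label{lem:pop}
For every $k>0$:
\begin{enumerate}[label=(\alph*)]
\item $t\mapsto\E\rho(ku+t)$ is even, non-decreasing in $|t|$, and minimal only
at $t=0$;
\item $\E[\psi'(ku)]>0$ and $\E[u\psi(ku)]>0$.
\end{enumerate}
Moreover, $k\mapsto\E\rho(ku)$ increases strictly and continuously from $0$ to
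$1$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
Since $ku$ also satisfies \ref{A4}, we may take $k=1$ in (a) and (b). Let
$\nu=-\mathrm{d}f_0$ be the measure on $(0,\infty)$ with
$f_0(t)=\nu((|t|,\infty))$ for almost all $t$. It gives positive mass to every
open subinterval of $(0,\varepsilon)$. If $h$ has a bounded continuous
derivative, Fubini's theorem gives
\[
\E h'(u)=\int\{h(q)-h(-q)\}\,\nu(\mathrm{d}q).
\]

(a) The function is even because $\rho$ and $f_0$ are. The choice
$h=\rho(\cdot+t)$ shows that its derivative is
$\int\{\rho(t+q)-\rho(t-q)\}\,\nu(\mathrm{d}q)$. For $t>0$ the integrand is
non-negative and continuous, and it equals $\rho(2t)>0$ at $q=t$. The derivative
is thus non-negative for $t>0$ and positive for $0<t<\varepsilon$.

(b) The choice $h=\psi$ gives $\E\psi'(u)=2\int\psi\,\mathrm{d}\nu$, while
$\E[u\psi(u)]=2\int_0^\infty t\psi(t)f_0(t)\,\mathrm{d}t$. On $(0,\infty)$ we
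have $\psi\ge0$. As $\rho(\varepsilon)>\rho(0)$, we have $\psi>0$ on an open
subinterval of $(0,\varepsilon)$, and there $f_0>0$ as well. So both integrals
are positive.

Finally, $\E\rho(ku)$ has derivative $\E[u\psi(ku)]>0$ in $k$, and its limits
follow by bounded convergence.
\end{proof}

\begin{lemma}\label{lem:lln}
Let $\Gamma$ be an open subset of a Euclidean space. Let $h_{\bg}(u,\bx)$ be
continuous in $(\bg,u,\bx)$, with $|h_{\bg}|\le K(1+\|\bx\|^2)$ for a constant
$K$ and all $\bg\in\Gamma$. Then, on a single event of probability one,
$P_nh_{\bg_n}\to\E h_{\bg}$ along every sequence or subsequence for which
$\bg_n\to\bg\in\Gamma$.
\end{lemma}

\begin{proof}
By the strong law, almost surely $P_n\sup_Bh\to\E\sup_Bh$ for all of the
countably many open balls $B\subset\Gamma$ with rational center and radius. If
$\bg_n\to\bg\in B$, it follows that $\limsup P_nh_{\bg_n}\le\E\sup_Bh$. As $B$
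shrinks to $\bg$, this bound tends to $\E h_{\bg}$ by dominated convergence. Now
repeat the argument with $-h$.
\end{proof}

\begin{lemma}\label{lem:foc}
Suppose $\bar\sigma>0$. If $\bar\beta_j\ne0$, then $w_{nj}<\infty$ and
\begin{equation}\label{eq:foc}
S_{nj}=\kappa_n\sqrt n\,w_{nj}\,\phi_\alpha'(\bar\beta_j).
\end{equation}
If $w_{nj}=0$, then $S_{nj}=0$ whatever the value of $\bar\beta_j$.
\end{lemma}

\begin{proof}
The objective \eqref{eq:objective} is finite at $\zero$, so
$\Phi_n(\bar\bb)<\infty$. In both cases, therefore, $w_{nj}<\infty$ and the
partial derivative $\partial_j\Phi_n(\bar\bb)$ exists. Let $\bb$ vary near
$\bar\bb$ in the $j$-th coordinate only, and put
\[
\tau(\bb)=\{\bar\sigma^2+\Phi_n(\bar\bb)-\Phi_n(\bb)\}^{1/2}>0 .
\]
Optimality of $\bar\bb$ says that $\tau(\bb)\le\sM(\bb)$. By \eqref{eq:scale},
$M_n(\bb,\tau(\bb))\ge\delta$, with equality at $\bar\bb$. The derivative of
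$M_n(\bb,\tau(\bb))$ in $\beta_j$ must vanish there:
\[
-\frac{P_n[\psi(\bar r)x_j]}{\bar\sigma}
+\frac{P_n[\bar r\psi(\bar r)]}{\bar\sigma}\cdot
\frac{\partial_j\Phi_n(\bar\bb)}{2\bar\sigma}=0 .\qedhere
\]
\end{proof}

\subsection{Root-$n$ consistency}

\begin{proposition}\label{prop:cons}
Under \eqref{eq:weights}, $(\bar\bb,\bar\sigma)\to(\bb^0,\sigma_0)$ almost
surely.
\end{proposition}

\begin{proof}
Put $\bz=(u,\bx)$, $R_n(\bg)=P_n\rho(\bz\tr\bg)$ and
$R(\bg)=\E\rho(\bz\tr\bg)$. Fix an outcome for which $\Phi_n(\bb^0)\to0$ and the
conclusion of Lemma~\ref{lem:lln} holds for $R_n$.

For each $\sigma>\sigma_0$ we have
$M_n(\bb^0,\sigma)=R_n(1/\sigma,\zero)\to\E\rho(u/\sigma)<\delta$, so
$\sM(\bb^0)\le\sigma$ eventually. Since
$\bar\sigma^2\le\sM^2(\bb^0)+\Phi_n(\bb^0)$, we get
$\limsup\bar\sigma\le\sigma_0$. Define
\[
\bg_n=(k_n,\bv_n)=\frac{(1,\ \bb^0-\bar\bb)}{\bar\sigma+1/n}.
\]
Then $\liminf k_n\ge1/\sigma_0$, and
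$R_n(\bg_n)=M_n(\bar\bb,\bar\sigma+1/n)\le\delta$ by \eqref{eq:scale}.

The sequence $\bg_n$ is bounded. Otherwise $\|\bg_n\|\to\infty$ and
$\bg_n/\|\bg_n\|\to\bm\eta\ne\zero$ along a subsequence. For each $L>0$,
eventually along it,
\[
\delta\ge R_n(\bg_n)\ge R_n(L\bg_n/\|\bg_n\|)\to R(L\bm\eta).
\]
Letting $L\to\infty$ gives $\Prob(\bz\tr\bm\eta\ne0)\le\delta$. But if
$\eta_1\ne0$ this probability is $1$, because $u$ has a density and is
independent of $\bx$. If $\eta_1=0$ it exceeds $\delta$ by \ref{A3}.

Let $(k,\bv)$ be a limit point of $\bg_n$. Then $k\ge1/\sigma_0$, and
Lemma~\ref{lem:pop}, applied conditionally on $\bx$, gives
\begin{equation}\label{eq:chain}
\delta\ge R(k,\bv)\ge R(k,\zero)\ge R(1/\sigma_0,\zero)=\delta .
\end{equation}
Equality holds throughout. By the same lemma, $k=1/\sigma_0$ and $\bx\tr\bv=0$
almost surely, so $\bv=\zero$ by \ref{A5}. Hence $\bg_n\to(1/\sigma_0,\zero)$,
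which is the claim.
\end{proof}

Let $\bW_n=\sqrt n\,P_n[\psi(e)\bx]$. Since $\psi$ is odd and $e$ is symmetric
and independent of $\bx$, the central limit theorem gives
$\bW_n\xrightarrow{d}N_p(\zero,a\bSig)$.

\begin{proposition}\label{prop:rate}
Under \eqref{eq:weights}, $\kappa_n\to\kappa:=d/(2\sigma_0)>0$ almost surely,
both $\sqrt n(\bar\bb-\bb^0)$ and $\bS_n$ are $O_p(1)$, and
\begin{equation}\label{eq:linear}
\frac{b}{\sigma_0}\,\bSig\,\sqrt n\,(\bar\bb-\bb^0)=\bW_n-\bS_n+o_p(1).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:cons}, almost surely $\bar\sigma>\sigma_0/2$ for all
large $n$, and we consider only such $n$. The map $\bm\Psi_n$ below has Jacobian
$-\bH_n$, where
\[
\bm\Psi_n(\bb,\sigma)=P_n\begin{pmatrix}\psi(r)\bx\\ \rho(r)-\delta\end{pmatrix},
\qquad
\bH_n(\bb,\sigma)=\frac1\sigma\,P_n
\begin{pmatrix}\psi'(r)\bx\bx\tr & r\psi'(r)\bx\\
\psi(r)\bx\tr & r\psi(r)\end{pmatrix}.
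\]
At the estimate, $\sqrt n\,\bm\Psi_n(\bar\bb,\bar\sigma)=(\bS_n,0)$ by
\eqref{eq:scale}. At the true value, $\bZ_n=\sqrt n\,\bm\Psi_n(\bb^0,\sigma_0)$
has first block $\bW_n$, and $\bZ_n=O_p(1)$ because $\E\rho(e)=\delta$. Let
$\bJ_n$ be the average of $\bH_n$ over the segment between these two points, and
let $\bD_n=\sqrt n\,(\bar\bb-\bb^0,\ \bar\sigma-\sigma_0)$. The fundamental
theorem of calculus gives
\begin{equation}\label{eq:master}
\bJ_n\bD_n=\bZ_n-(\bS_n,0).
\end{equation}

The functions $\psi$ and $\psi'$ are continuous with compact support, so
Lemma~\ref{lem:lln} applies to the entries of $\bH_n$ on
$\{\sigma>\sigma_0/2\}$. By symmetry, $\E\psi(e)=\E[e\psi'(e)]=0$. Thus, almost
surely, along every sequence of points tending to $(\bb^0,\sigma_0)$,
\[
\bH_n\to\bJ:=\frac1{\sigma_0}
\begin{pmatrix}b\bSig&\zero\\ \zero\tr&d\end{pmatrix}.
\]
Taking the points $(\bar\bb,\bar\sigma)$ gives $\kappa_n\to\kappa$. Taking
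maximizers of $\|\bH_n-\bJ\|$ on the segments gives $\bJ_n\to\bJ$. The smallest
eigenvalue $m$ of $\bJ$ is positive by Lemma~\ref{lem:pop} and \ref{A5}.

Now apply Lemma~\ref{lem:foc}. For $j\le s$, either
$\bar\beta_j\to\beta^0_j\ne0$ or $j$ is the intercept, so \eqref{eq:weights}
gives $S_{nj}=O(1)$ almost surely. For $j>s$ we have
$(\bar\beta_j-\beta_j^0)S_{nj}=\bar\beta_jS_{nj}\ge0$, because
$t\phi_\alpha'(t)\ge0$ for $t\ne0$. Multiplying \eqref{eq:master} by $\bD_n\tr$
therefore gives, almost surely for large $n$,
\[
\frac m2\,\|\bD_n\|^2\le\bD_n\tr\bJ_n\bD_n
\le\|\bD_n\|\,\big(\|\bZ_n\|+\|\bS_{n,\rI}\|\big).
\]
Hence $\bD_n=O_p(1)$. Equation \eqref{eq:master} now shows that $\bS_n=O_p(1)$.
Since $(\bJ_n-\bJ)\bD_n=o_p(1)$, its first $p$ rows give \eqref{eq:linear}.
\end{proof}

\subsection{Variable selection consistency}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}, part~\ref{thm:sel}]
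The weights of PENSE satisfy \eqref{eq:weights}. By the two propositions,
$\tilde\bb\to\bb^0$ almost surely and $\sqrt n\,\tilde\beta_j=O_p(1)$ for $j>s$.
The adaptive weights with $j\le s$ are then $O(\lambda_n)$ almost surely, so they
satisfy \eqref{eq:weights} too. From here on we take $\bar\bb=\hat\bb$.

Let $j>s$. If $\hat\beta_j\ne0$ and $\kappa_n\ge\kappa/2$, then \eqref{eq:foc}
and $|\phi'_\alpha|\ge\alpha$ give
\[
|S_{nj}|\,|\sqrt n\,\tilde\beta_j|^{\zeta}
\ge\tfrac12\,\alpha\kappa\,\lambda_nn^{(1+\zeta)/2}.
\]
The left side is $O_p(1)$ and the right side tends to infinity, so this
inequality has probability tending to $0$. As $\Prob(\kappa_n\ge\kappa/2)\to1$,
we conclude that $\Prob(\hat\beta_j\ne0)\to0$ for each of the finitely many
$j>s$.
\end{proof}

\subsection{Asymptotic Normal distribution}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}, part~\ref{thm:norm}]
By Lemma~\ref{lem:foc}, $\|\bS_{n,\rI}\|=O(\sqrt n\,\lambda_n)\to0$ almost
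surely. By part~\ref{thm:sel}, $\sqrt n\,\hat\bb_\rII=o_p(1)$. The first $s$ rows
of \eqref{eq:linear} therefore give
\[
\sqrt n\,(\hat\bb_\rI-\bb_\rI^0)
=\frac{\sigma_0}{b}\,\bSig_\rI^{-1}\bW_{n,\rI}+o_p(1).
\]
Since $\bW_{n,\rI}\xrightarrow{d}N_s(\zero,a\bSig_\rI)$, the limit is centered
Normal with covariance $\sigma_0^2\,a\,b^{-2}\,\bSig_\rI^{-1}$.
\end{proof}

\begin{remark}
The proof is now complete. At the price of one citation, \ref{A3} can also be
dropped from Theorem~\ref{thm:oracle}. For i.i.d.\ vectors in a Euclidean space,
empirical frequencies of half-spaces converge almost surely to their
probabilities, uniformly over all half-spaces \citep{VC71}. Since
$\rho(t)=\int_0^c\psi(q)\mathbf{1}\{|t|>q\}\,\mathrm{d}q$, this gives
$\sup_{\bg}|R_n(\bg)-R(\bg)|\to0$ in the proof of Proposition~\ref{prop:cons},
and so $\limsup R(\bg_n)\le\delta$. Put $\bv_n'=\bv_n/\max(1,\|\bv_n\|)$. By
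Lemma~\ref{lem:pop}, $R(k_n,\zero)\le R(k_n,\bv_n')\le R(\bg_n)$. As
$R(k,\zero)\to1$ for $k\to\infty$, the sequence $(k_n,\bv_n')$ is bounded, and
its limit points satisfy \eqref{eq:chain} by continuity of $R$. Thus
$k_n\to1/\sigma_0$ and $\bv_n'\to\zero$, whence $\bv_n\to\zero$. No other step
uses \ref{A3}.
\end{remark}

\end{document}
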